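# Report: A Short Proof for Ski Rental with One Noisy Predictor

Claude

*Autonomous unpublished manuscript*

## 1 Problem Statement and Introduction

A skier pays rent at rate 1 through a season of unknown length, and may at any moment pay 1 to buy skis instead. Before the season, an expert predicts whether its length will be at least 1. Whatever the length is, the expert is right with a known probability $p$ and wrong with probability $\epsilon=1-p$.

For $p\ge \frac12$, Huang [1] finds that the best deterministic competitive ratio is

$$\tfrac12\Big(3-p+\sqrt{(2-3p)p+1}\Big),$$

and that the randomized ratio is $1+\Theta(\sqrt\epsilon)$ for small $\epsilon$. We take these findings (Sections 3.2–3.4 of [1]) as its main theorem and give them a short proof.

The main saving is in the deterministic lower bound. We end the season at each of the algorithm's two buying times and multiply the two resulting inequalities. This replaces the whole case analysis of [1]. A similar product shows that the best randomized ratio is within $\epsilon$ of $1+\sqrt{\epsilon/2}$ whenever $0<\epsilon\le\frac12$.

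### 1.1 Online Algorithms

While the season lasts, the skier learns only that it has not ended. A plan is therefore a buying time $t\in[0,\infty]$, where $\infty$ means never buying. In a season of length $y\in(0,\infty)$ the offline optimum is $\min(y,1)$, and the plan's cost relative to it is

$$g(t,y)=\frac{1}{\min(y,1)}\cdot\begin{cases}y&\text{if } y<t,\\ 1+t&\text{if } y\ge t.\end{cases}$$

Always $g\ge1$.

### 1.2 Predictors

Call a season *short* if $y<1$ and *long* otherwise. The adversary knows the algorithm and fixes $y$. The predictor then reports the true label with probability $p$ and the opposite label with probability $\epsilon$, independently of any coins the algorithm tosses. As in the calculations of [1], the competitive ratio is the supremum over $y$ of the expected relative cost.

## 2 Previous Approaches

### 2.1 Case Analysis of the Buying Times

The proof in [1] first determines the shape of an optimal algorithm. Three lemmas say that both buying times are at most 1, that they come in the natural order, and that the later one equals 1. The second lemma has six cases and uses numerically obtained values. The third takes three more cases. The remaining buying time is then optimized.

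For randomized algorithms, [1] gives the upper bound $1+2\sqrt\epsilon$. It uses Markov's inequality to get the lower bound $1+\epsilon+\sqrt\epsilon/8$ for small $\epsilon$. That argument is written with one buying time fixed at 1 and the other supported on $[0,1]$.

**Status:** This is the only earlier proof we know for this model. We use none of its lemmas. The shape of the optimum will follow from our equality case.

### 2.2 Other Models of the Predictor

Purohit, Svitkina and Kumar [2] trade off performance under correct predictions against performance under arbitrary ones. Angelopoulos et al. [3] and Wei and Zhang [4] prove lower bounds for this trade-off. The proof of Theorem 2 in [3] is the closest to ours: a long season forces an early purchase, and a season ending at that purchase punishes it.

Anand, Ge and Panigrahi [5] obtain the ratio $1+2\sqrt\epsilon$ from a PAC classifier with error $\epsilon$, and prove a square-root lower bound under label noise. Kodialam [6] and Sun et al. [7] optimize against a random season, given probabilistic information about its length.

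**Status:** These models differ from the present one, which averages correct and incorrect predictions within one fixed season. No result from them is needed below.

## 3 Concrete Findings

### 3.1 One Expert Case

Notation:

$$\begin{aligned}
\alpha&=\text{buying time after the prediction “short”}\\
\beta&=\text{buying time after the prediction “long”}\\
\rho&=\text{the positive root of }\ \rho(\rho-\epsilon)=p\epsilon
\end{aligned}$$

Both buying times lie in $[0,\infty]$. They are constants for a deterministic algorithm and random variables for a randomized one. The competitive ratio is $CR=\sup_{y>0}R(y)$, where

$$R(y)=\begin{cases}p\,\mathbb E\,g(\alpha,y)+\epsilon\,\mathbb E\,g(\beta,y)&\text{if } y<1,\\ \epsilon\,\mathbb E\,g(\alpha,y)+p\,\mathbb E\,g(\beta,y)&\text{if } y\ge1.\end{cases}$$

**Theorem.** Let $\frac12\le p<1$.

**(a)** The best competitive ratio of a deterministic algorithm is

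$$1+\rho=\tfrac12\Big(3-p+\sqrt{(2-3p)p+1}\Big).$$

It is attained by

$$\alpha=1,\qquad \beta=\frac{\epsilon}{\rho}=\frac{\sqrt{(2-3p)p+1}+p-1}{2p}<1.$$

This optimum is unique, except that $\alpha$ and $\beta$ may be exchanged when $p=\frac12$.

**(b)** Every randomized algorithm has $CR\ge1+\sqrt{\epsilon/2}-\epsilon$. Taking $\alpha=1$ and $\beta$ uniform on $[0,\sqrt{2\epsilon}]$ gives $CR\le1+\sqrt{\epsilon/2}+\epsilon$.

The closed forms in (a) come from the quadratic formula and the identity $\epsilon/\rho=(\rho-\epsilon)/p$. This identity also shows that $\rho>\epsilon$, so $\epsilon/\rho<1$.

*Note:* When $p=1$, the pair $\alpha=1,\beta=0$ has ratio 1, in agreement with the closed forms. When $p<\frac12$, negating the prediction gives an equivalent problem with accuracy $1-p$. In that range, the statement $\alpha=1$ of [1] must be read after this relabeling.

### 3.2 Lemmas

**Lemma 3.2.1.** Fix $t\in[0,\infty]$. For $y<1$,

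$$\frac{\mathbf 1[t\le y]}{y}\ \le\ g(t,y)\ \le\ 1+\frac{\mathbf 1[t\le y]}{y}.$$

For $y\ge1$, $g(t,y)$ is nondecreasing in $y$ and tends to $1+t$ as $y\to\infty$.

*Proof.* The skier pays $\mathbf 1[t\le y]$ for skis and $\min(t,y)\in[0,y]$ in rent. Divide by $y$ for a short season and by 1 for a long one. ∎

In particular, every algorithm with $\alpha=1$ satisfies

$$CR\ \le\ 1+\max\Big\{\epsilon\sup_{0<y<1}\frac{\Pr(\beta\le y)}{y},\ \ \epsilon+p\,\mathbb E\beta\Big\}.\tag{1}$$

### 3.3 Deterministic Single Expert

**Upper bound.** For $\alpha=1$ and $\beta=\epsilon/\rho$, the two terms in (1) are $\epsilon/\beta=\rho$ and $\epsilon+p\epsilon/\rho=\rho$.

**Lower bound.** Take any deterministic algorithm with finite ratio $1+r$, and sort its buying times as $s\le t$. In every season, each of the two is used with probability at least $\epsilon$. Since $g(0,\cdot)$ and $g(\infty,\cdot)$ are unbounded, $0<s\le t<\infty$.

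*End the season at $s$.* We have $g(s,s)\ge1+1/s$ and $g(t,s)\ge 1$, so

$$1+r\ \ge\ R(s)\ \ge\ 1+\frac{\epsilon}{s}.\tag{2}$$

*End the season at $t$.* The skier buys under either prediction, so the expected cost is at least $1+ps+\epsilon t$. Hence

$$1+r\ \ge\ R(t)\ \ge\ \frac{1+ps}{\min(t,1)}+\frac{\epsilon t}{\min(t,1)}\ \ge\ 1+ps+\epsilon.\tag{3}$$

Multiplying $r\ge\epsilon/s$ by $r-\epsilon\ge ps$ gives $r(r-\epsilon)\ge p\epsilon$. As $r>0$, this means $r\ge\rho$.

**Equality.** If $r=\rho$, then (2) and (3) are equalities throughout. From (2), $s=\epsilon/\rho$. The last step of (3) forces $t=1$. Since $s<t$, the middle step of (3) forces $s$ to be used with probability $p$ in the long season $y=1$. For $p>\frac12$ this says that $\beta=s$ and $\alpha=1$. For $p=\frac12$, $R$ is symmetric in $\alpha$ and $\beta$. This proves (a). ∎

*Note:* The choice $y=t$ is what removes the cases. The customary test $y\to\infty$ gives only $r\ge\epsilon\alpha+p\beta$, which leaves $\alpha<1$ to be excluded separately.

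### 3.4 Randomized Single Expert

**Upper bound.** For $\alpha=1$ and $\beta$ uniform on $[0,\sqrt{2\epsilon}]$, the two terms in (1) are $\sqrt{\epsilon/2}$ and $\epsilon+p\sqrt{\epsilon/2}$.

**Lower bound.** Take any randomized algorithm with finite ratio $1+r$, and put $h=\epsilon/(r+\epsilon)\in(0,1]$.

For $y<1$, Lemma 3.2.1 and $g\ge1$ give $1+r\ge p+\epsilon\Pr(\beta\le y)/y$. Equivalently, $\Pr(\beta\le y)\le y/h$. Thus

$$\mathbb E\beta=\int_0^\infty\Pr(\beta>y)\,dy\ \ge\ \int_0^h\Big(1-\frac yh\Big)dy=\frac h2 .$$

Letting $y\to\infty$, the lemma and monotone convergence give $1+r\ge\epsilon+p(1+\mathbb E\beta)$, so $r\ge ph/2$. Adding $\epsilon\ge\epsilon h/2$ gives $r+\epsilon\ge h/2$. Multiplying by $r+\epsilon=\epsilon/h$, we obtain

$$(r+\epsilon)^2\ge\frac\epsilon2 .$$

This proves (b). ∎

*Note:* Part (b) contains both randomized bounds of [1]. Its upper bound is below $1+2\sqrt\epsilon$ for all $0<\epsilon\le\frac12$. Its lower bound exceeds $1+\epsilon+\sqrt\epsilon/8$ for $0<\epsilon\le\frac1{16}$, because then

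$$\Big(\frac1{\sqrt2}-\frac18\Big)\sqrt\epsilon>\frac{\sqrt\epsilon}{2}\ge2\epsilon.$$

The final step of the argument in [1] requires $\epsilon<\frac1{256}$.

## 4 Acknowledgments and References

### Acknowledgments

The model, the optimal deterministic algorithm and its ratio, and the order $\sqrt\epsilon$ come from [1], which reports work with Debmalya Panigrahi, Kevin Sun, Dorian Barber and Rahul Ramesh. Ending the season at the moment of purchase is the classical ski rental adversary [8]. Playing short seasons against long ones appears in [1, 3, 4]. The uniform buying time is a linearized form of the truncated exponential distributions in [2, 6], and the notation $g$ follows [5].

This report contributes the sorted two-season argument (2)–(3), and the short calculation in Section 3.4 that gives the sharp leading constant.
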